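\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\herdisc}{\mathrm{herdisc}}
\newcommand{\MC}{\textsc{Max-Cut}}
\newcommand{\SC}{\textsc{Max-Cut-SC}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Brownian Rounding for Max-Cut with Side Constraints:\\
Exact Feasibility and Optimal Time--Violation Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

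\begin{document}
\maketitle

\begin{abstract}
In \MC{} with side constraints, one side of the cut must contain a prescribed number of vertices from each of $k$ given, possibly overlapping, sets. Using sticky Brownian rounding, Abbasi-Zadeh et al.\ obtained a $(0.843-\eps)$-approximation that violates each constraint by at most $\eps n$ and runs in time $n^{\poly(\log(k)/\eps)}$.

We show that the violation need not grow with $n$. Let $\alpha^*\approx0.858$ be the Unique Games hardness threshold for a single constraint. For every fixed $\delta>0$ we achieve the ratio $\alpha^*-\delta$ with no violation in time $n^{\poly(k)}$, and with violation at most the hereditary discrepancy of the sets, hence $O(\sqrt k)$, in time $2^{O(k)}\poly(n)$. Violation $\eps n$ takes time $k^{O(1/\eps^2)}\poly(n)$. Under Gap-ETH, the last two exponents are optimal up to constant factors, and so is the violation $O(\sqrt k)$ in single-exponential time. Our main tool is a sticky diffusion that is projected onto the side constraints as it evolves.
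\end{abstract}

\section{Introduction}

Rounding algorithms for semidefinite programs (SDPs) are usually analyzed one edge at a time, following Goemans and Williamson~\cite{GW}. Such an analysis controls expectations. It says little about a global requirement, such as the size of one side of a cut, which must hold for the solution that is actually returned. The standard remedy, due to Raghavendra and Tan~\cite{RT}, is to decorrelate the SDP solution by conditioning in the Sum of Squares hierarchy, and then to argue that the constraints concentrate.

Abbasi-Zadeh, Bansal, Guruganesh, Nikolov, Schwartz and Singh~\cite{ABGNSS} introduced sticky Brownian rounding and used it to extend this approach to many constraints. In their problem \SC{}, the input is a graph $G=(V,E)$ on $V=[n]$ with weights $a_{ij}\ge0$, a family $\FF=\{F_1,\dots,F_k\}$ of subsets of $V$, and integers $b_1,\dots,b_k$. The \emph{violation} of $S\subseteq V$ is $\max_j\bigl||S\cap F_j|-b_j\bigr|$. The instance is \emph{satisfiable} if some set has violation $0$, and $\OPT$ is the largest cut weight of such a set. An \emph{$\alpha$-approximation} is a set of cut weight at least $\alpha\cdot\OPT$.

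Theorem~3 of~\cite{ABGNSS} gives a $(0.843-\eps)$-approximation with violation $\eps n$ in time $n^{\poly(\log(k)/\eps)}$. A remark there reports that a slowed-down walk raises the ratio, numerically, to $0.858$. This agrees with the hardness bound of Austrin and Stankovi\'c~\cite{AS}, so the parameters left to improve are the violation and the running time. A violation of $\eps n$ is large: it disregards every set with at most $\eps n$ vertices. We ask how small the violation can be made, and at what cost.

\subsection{Our Results and Techniques}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For standard Gaussians $g_1,g_2$ with correlation $\rho$, let $\Gamma_\rho(p,q)=\Pr[g_1\le\Phi^{-1}(p),\,g_2\le\Phi^{-1}(q)]$. Define
\begin{equation}\label{eq:alpha}
\alpha^*=\inf\left\{\frac{q-\Gamma_\rho(q,q)}{q(1-q)(1-\rho)}\;:\;0<q\le\frac12,\ \ -\frac{q}{1-q}<\rho<0\right\}.
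\end{equation}
By~\cite[Theorem~3.2]{AS}, it is Unique Games-hard to beat $\alpha^*$ under a single constraint. The value $\alpha^*\approx0.858$ was computed numerically there. Our proofs use only the bound $\alpha^*\le8/9$, which follows by taking $q=\frac12$ and $\rho=-\frac12$.

The algorithms below are randomized, take a satisfiable instance and $\delta\in(0,\frac12)$, and succeed with high probability. We write $C_\delta$ for a quantity of order $\delta^{-2}\log^3(1/\delta)$. Factors polynomial in the bit length of the weights are suppressed.

\paragraph{Exact feasibility.} Our first algorithm satisfies all the constraints.

\begin{theorem}\label{thm:exact}
An $(\alpha^*-\delta)$-approximation for \SC{} with violation $0$ can be found in time $n^{\poly(k/\delta)}$.
\end{theorem}

Makarychev, Pittu and Vakilian~\cite{MPV} obtained such a bound when the sets partition $V$. Overlapping sets can split $V$ into $2^k$ parts, so reducing to their setting makes the exponent exponential in $k$.

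\paragraph{Violation bounded by the discrepancy.} If a violation independent of $n$ is acceptable, the degree of the polynomial becomes an absolute constant. Let $\herdisc(\FF)$ be the least $\kappa$ such that every $J\subseteq V$ has a coloring $\chi:J\to\{\pm1\}$ with $|\sum_{i\in F_j\cap J}\chi(i)|\le\kappa$ for all $j$.

\begin{theorem}\label{thm:disc}
An $(\alpha^*-\delta)$-approximation for \SC{} with violation at most $\herdisc(\FF)$ can be found in time $2^{C_\delta k}\poly(n)$. If the incidence matrix of $\FF$ is totally unimodular, the violation is $0$.
\end{theorem}

One always has $\herdisc(\FF)=O(\sqrt k)$~\cite{Spencer}, and $\herdisc(\FF)<2t$ if each vertex lies in at most $t$ sets~\cite{BF}. For example, $O(\log n)$ arbitrary constraints can be met to within $O(\sqrt{\log n})$ in polynomial time.

\paragraph{Many constraints.} In the setting of~\cite{ABGNSS}, we get polynomial time for every $k$, with the optimal dependence on $\eps$.

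\begin{theorem}\label{thm:many}
For every $\eps\in(0,1)$, an $(\alpha^*-\delta)$-approximation for \SC{} with violation at most $\eps n$ can be found in time $(2+\eps^2k)^{C_\delta/\eps^2}\poly(n,k)$.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Sets & Ratio & Violation & Time\\
\hline
\cite{RT} (see \cite{ABGNSS}) & arbitrary & $0.858-\eps$ & $\eps n$ & $n^{\poly(k/\eps)}$\\
\cite[Theorem 3]{ABGNSS} & arbitrary & $0.843-\eps$ & $\eps n$ & $n^{\poly(\log(k)/\eps)}$\\
\cite{MPV} & partition & $0.858-\delta$ & $0$ & $n^{\poly(k/\delta)}$\\
\hline
Theorem~\ref{thm:exact} & arbitrary & $\alpha^*-\delta$ & $0$ & $n^{\poly(k/\delta)}$\\
Theorem~\ref{thm:disc} & arbitrary & $\alpha^*-\delta$ & $O(\sqrt k)$ & $2^{C_\delta k}\poly(n)$\\
Theorem~\ref{thm:many} & arbitrary & $\alpha^*-\delta$ & $\eps n$ & $k^{C_\delta/\eps^2}\poly(n)$\\
\hline
\end{tabular}
\caption{Algorithms for \SC{} with $k\ge2$ constraints.}
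\end{table}

\paragraph{Lower bounds.} We complement the algorithms as follows. The hypothesis Gap-ETH is recalled in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
Assume randomized Gap-ETH and let $\frac34<\alpha\le1$. There is $c>0$ such that the following hold for \SC{}.
\begin{enumerate}
\item[(i)] For every fixed $\eps\le c$, no algorithm finds an $\alpha$-approximation with violation $\eps n$ in time $k^{c/\eps^2}\poly(n)$.
\item[(ii)] No algorithm finds an $\alpha$-approximation with violation $cn/\sqrt k$ in time $2^{ck}\poly(n)$. This holds even if $n=k^t$ for a fixed integer $t\ge2$.
\item[(iii)] For every $C$ there is $c'>0$ such that no algorithm finds any set of violation at most $c'\sqrt k$ in time $2^{Ck}\poly(n)$.
\end{enumerate}
\end{theorem}

Thus the achievable violation falls from $\Omega(n/\sqrt k)$ to $\Theta(\sqrt k)$ when the exponent of the running time grows by a constant factor. We do not determine the best exponent in Theorem~\ref{thm:exact}. Under ETH it cannot be $o(k)$: this follows from~\cite[Theorem~1]{KPW} by duplicating columns.

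\subsection{Overview}

\subsubsection{The Projected Diffusion}
Eldan and Naor~\cite{EN} showed that Gaussian rounding is the endpoint of a slowed-down sticky Brownian motion. At any moment, such a process can be prevented from changing a linear constraint by deleting one direction from its driving noise. The $k$ deleted directions depend on the trajectory. We therefore look for an SDP solution in which \emph{no} subspace of dimension $O(k)$ carries much of the degree-weighted variance. For such a solution, the projected process ends close to the unprojected one and satisfies the constraints exactly. Its endpoint may be fractional, and we round it using discrepancy theory.

\subsubsection{Finding the SDP Solution}
The requirement on the variance is not convex, but it becomes convex if second moments are measured from a fixed center. When no solution works for the current center, duality supplies a distribution of directions that are correlated with an optimal cut. A random step then moves the center toward that cut with constant probability. After $O(k)$ successful steps the search must end. No SDP hierarchy is needed.

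\subsubsection{Overview of the Analysis for Exact Feasibility}
A good fractional solution may have no good integral solution nearby, because the constraints can imply congruences. Congruences that affect a random rounding correspond to characters of small variance. We remove them by guessing $\poly(k)$ further linear equations and the values of some nearly integral coordinates. A Fourier calculation then shows that randomized rounding meets all the constraints with probability $2^{-\poly(k)}$.

\subsection{Related Work}

For unconstrained \MC{} and \textsc{Max-2SAT}, the ratios in~\cite{ABGNSS} are at most those of~\cite{GW,LLZ}, and slowed-down Brownian rounding attains the Goemans--Williamson ratio exactly~\cite{EN}. A recent preprint~\cite{UGC} proves the Unique Games Conjecture, which turns the bound of~\cite{AS} into NP-hardness.

We use the bias-preserving threshold rounding of~\cite{RT}. Its ratio and the constant~\eqref{eq:alpha} were found to agree numerically in~\cite{AS}; Lemma~\ref{lem:gauss} gives an analytic proof. The random adjustment of cardinalities in Section~\ref{sec:exact} also appears in~\cite{RT,MPV}. Brownian rounding originates with Bansal~\cite{Bansal}. The idea of a walk that sticks to tight linear constraints, and the way we count these constraints, are due to Lovett and Meka~\cite{LM}.

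Decorrelation by conditioning comes from~\cite{BRS,GS11}, and faster implementations are given in~\cite{GS12}. Anderson, Hopkins, Rajaraman and Steurer~\cite{AHRS} replace conditioning by a second-moment constraint around a guessed center, in a fixed eigenspace of the graph. Our search uses such a center to control all low-dimensional subspaces at once. Its random steps resemble the reweightings of~\cite{BKS}.

Section~\ref{sec:exact} uses dissociated sets of characters, as in Chang's lemma~\cite{Chang}, and a local limit argument in the spirit of~\cite{KLP}. Hardness of small violation goes back to~\cite{CNN}. Compressing equations by summing subsets of them is the method of~\cite{KPW}.

\section{Brownian Rounding for Side Constraints via Projection}\label{sec:frac}

\subsection{Definitions and Basics}

We adopt the usual convention that SDPs are solved, and Gaussians are sampled, exactly. Let $d_i$ be the weighted degree of vertex $i$, and put $D=\mathrm{diag}(d_i)$ and $\|z\|_d=\sum_id_i|z_i|$. We extend the cut function to $[0,1]^n$ by
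\[
f(z)=\sum_{ij\in E}a_{ij}|z_i-z_j|,\qquad\text{so that}\qquad|f(z)-f(z')|\le\|z-z'\|_d .
\]
The linear function $\ell_z(y)=\sum_{ij\in E}a_{ij}\,\mathrm{sgn}(z_i-z_j)(y_i-y_j)$ satisfies $\ell_z\le f$ and $\ell_z(z)=f(z)$. Its $i$-th coefficient has absolute value at most $d_i$.

A \emph{slice with $k$ rows} is a polytope $P$ obtained from $\{z\in[0,1]^n:Az=b\}$, where $A\in[-1,1]^{k\times n}$ and $b$ are rational, by fixing some coordinates to $0$ or $1$. Fixed coordinates do not count as rows. Let $s(u)=\min\{u,1-u\}$. The \emph{width} of $P$ is $w(P)=\max_{z\in P}\sum_id_is(z_i)$. For $u,u'\in[0,1]$ we have
\begin{equation}\label{eq:mid}
|u-u'|\le2s\Bigl(\frac{u+u'}2\Bigr),\qquad\text{and hence}\qquad\|z-z'\|_d\le2w(P)\quad\text{for }z,z'\in P .
\end{equation}

Choose $\eta\le1/e$, with $1/\eta=O(\delta^{-2}\log(1/\delta))$, so that $\gamma:=2\sqrt{\eta\ln(1/\eta)}\le\delta/161$. Fix an integer $r\ge1$ and set
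\[
\Delta=0\quad\text{if }k\le r,\qquad\qquad
\Delta=n\sqrt{\frac1r\,\ln\frac1\eta\,\ln\frac{2k}{\eta r}}\quad\text{if }k>r .
\]
All three algorithms rest on the following theorem, which we prove in this section.

\begin{theorem}\label{thm:frac}
Let $P$ be a slice with $k$ rows that contains an (unknown) point $x^*\in\{0,1\}^n$. In time $2^{O(r/\eta)}$ times a polynomial in the input length, one can find $z\in[0,1]^n$ that respects the fixed coordinates and has $\|Az-b\|_\infty\le\Delta$. With high probability, $f(z)\ge(\alpha^*-\delta)f(x^*)$.
\end{theorem}

\subsection{The Projected Sticky Process}

\begin{definition}
A \emph{rounding scheme at} $x\in[0,1]^n$ consists of intervals $I_i=[l_i,l_i+h_i]\subseteq[0,1]$, numbers $p_i\in(0,1)$ with $x_i=l_i+p_ih_i$, and unit vectors $\bw_i$. Its \emph{outcome} is the vector $Y$ with
\[
Y_i=l_i+h_i\cdot\mathbf 1\bigl[\ip{\bw_i}{\bg}\le\Phi^{-1}(p_i)\bigr],
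\]
where $\bg$ is a standard Gaussian vector. The scheme is \emph{$R$-spread} if $\sum_id_ih_i\le R$ and
\[
\sum_id_ih_i\|Q\bw_i\|^2\le\eta R\qquad\text{for every orthogonal projection $Q$ of rank at most }2r .
\]
\end{definition}

\begin{lemma}\label{lem:repair}
Let $Y$ be the outcome of an $R$-spread scheme at $x$. Let $\hat Y$ be a point nearest to $Y$, in $\|\cdot\|_d$, of the polytope $\mathcal B=\{z\in\prod_iI_i:\|A(z-x)\|_\infty\le\Delta\}$. Then $\E\|\hat Y-Y\|_d\le\gamma R$. Moreover, with probability at least $\gamma/2$ we have $f(\hat Y)\ge\E f(Y)-2\gamma R$.
\end{lemma}

The algorithm finds $\hat Y$ by linear programming. The diffusion below serves only to exhibit a point of $\mathcal B$ near $Y$, so it need not be simulated.

\begin{proof}
Write $\bg=\bB_1$, where $\bB_t$ is a standard Brownian motion with filtration $(\mathcal G_t)$. Put $T=1-\eta$. For $t\le T$, let
\[
M_i(t)=\E[Y_i\mid\mathcal G_t]=l_i+h_i\,\Phi\Bigl(\frac{\Phi^{-1}(p_i)-\ip{\bw_i}{\bB_t}}{\sqrt{1-t}}\Bigr).
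\]
Then $M(0)=x$. By It\^o's formula, $dM_i=\sigma_i(t)\ip{\bw_i}{d\bB_t}$, where $\sigma_i(t)$ is a continuous function of $(t,\bB_t)$ with $\sigma_i(t)^2\le h_i^2/(2\pi(1-t))$. Let
\[
\Lambda=\int_0^T\frac{dt}{2\pi(1-t)}=\frac{\ln(1/\eta)}{2\pi}.
\]
Let $\mathcal U$ be the span of the top $r$ eigenvectors of $\sum_i\bw_i\bw_i^\top$, or the whole space if its dimension is smaller. This matrix has trace $n$. Hence the component of any vector $\sum_ic_i\bw_i$ orthogonal to $\mathcal U$ has squared length at most $\frac nr\sum_ic_i^2$.

\emph{The process.} Start at $X(0)=x$. Coordinate $i$ is \emph{active} until $X_i$ first equals an endpoint of $I_i$, and stays constant afterwards. Row $j$ is \emph{tight} from the first time that $|(A(X-x))_j|=\Delta$. Let
\[
\bv_j(t)=\sum_{i\text{ active}}A_{ji}\,\sigma_i(t)\,\bw_i ,
\]
and let $Q_t$ be the orthogonal projection onto the span of $\mathcal U$ and the vectors $\bv_j(t)$ of the tight rows. The active coordinates evolve by
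\[
dX_i=\sigma_i(t)\,\ip{(I-Q_t)\bw_i}{d\bB_t}.
\]
We stop at time $\zeta$, which is the earlier of $T$ and the first time that more than $r$ rows are tight. While the active and tight sets are unchanged, the integrands are bounded Borel functions of $(t,\bB_t)$. These sets change at most $n+k$ times, so $X$ is well defined.

Row $j$ moves by $\ip{(I-Q_t)\bv_j(t)}{d\bB_t}$, which vanishes once the row is tight. Thus $X(\zeta)\in\mathcal B$ always. Also, $Q_t$ has rank at most $2r$ for $t<\zeta$.

\emph{The process rarely stops early.} If $k\le r$, then $\zeta=T$. Otherwise, since the range of $Q_t$ contains $\mathcal U$, each row is a continuous martingale of quadratic variation at most $n^2\Lambda/r$. By the exponential martingale inequality, it becomes tight with probability at most
\[
2\exp\Bigl(-\frac{r\Delta^2}{2n^2\Lambda}\Bigr)\le\frac{\eta r}k .
\]
Markov's inequality gives $\Pr[\zeta<T]\le\eta$.

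\emph{The process ends near $Y$.} Let $\tau_i$ be the earlier of $\zeta$ and the time at which $i$ becomes inactive. Then $X_i(\zeta)=X_i(\tau_i)$. If this value is an endpoint of $I_i$, the sign of $Y_i-X_i(\tau_i)$ is known at time $\tau_i$, so
\[
\E\bigl[\,|Y_i-X_i(\tau_i)|\;\big|\;\mathcal G_{\tau_i}\bigr]=|M_i(\tau_i)-X_i(\tau_i)| .
\]
If it is not an endpoint, then either $\tau_i=T$ or $\zeta<T$. Combining the three cases,
\begin{equation}\label{eq:three}
\E|Y_i-X_i(\zeta)|\le\E|M_i(\tau_i)-X_i(\tau_i)|+\E|Y_i-M_i(T)|+\eta h_i .
\end{equation}
By It\^o's isometry, the first term is at most $h_i\sqrt{J_i}$, where
\[
J_i=\E\int_0^\zeta\frac{\|Q_t\bw_i\|^2}{2\pi(1-t)}\,dt .
\]
The scheme is $R$-spread, so $\sum_id_ih_iJ_i\le\eta\Lambda R$. By Cauchy--Schwarz, $\sum_id_ih_i\sqrt{J_i}\le R\sqrt{\eta\Lambda}$.

The second term of~\eqref{eq:three} equals $2h_i(\Gamma_1(p_i,p_i)-\Gamma_T(p_i,p_i))$. The derivative $\partial_\rho\Gamma_\rho$ is a value of the bivariate normal density, so it is at most $1/(2\pi\sqrt{1-\rho^2})$. The second term is therefore at most $\frac2\pi h_i\sqrt\eta$. Altogether,
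\[
\E\|\hat Y-Y\|_d\le\E\|X(\zeta)-Y\|_d\le\Bigl(\sqrt{\eta\Lambda}+\tfrac2\pi\sqrt\eta+\eta\Bigr)R\le\gamma R .
\]
In particular, $\E f(\hat Y)\ge\E f(Y)-\gamma R$. The values of $f$ on $\mathcal B$ lie in an interval of length $R$. By Markov's inequality, $f(\hat Y)\ge\E f(\hat Y)-\gamma R$ with probability at least $\gamma/(1+\gamma)\ge\gamma/2$.
\end{proof}

\subsection{SDP Relaxation}

The optimum may be much smaller than the total edge weight. We first reduce to the case in which the width is comparable to a target value $\nu>0$.

\begin{lemma}\label{lem:width}
Given a nonempty slice $P$ and $\nu>0$, in polynomial time one can find one of the following:
\begin{enumerate}
\item[(a)] a set $H$ of at most $2r/\eta$ vertices such that $\sum_{i\notin H}d_is(z_i)\le4\nu$ for all $z\in P$;
\item[(b)] a number $R$ and an $R$-spread scheme at a point of $P$ with $\E f(Y)-2\gamma R\ge\nu$.
\end{enumerate}
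\end{lemma}

\begin{proof}
Let $\tau=2\eta\nu/r$. Find a maximizer $x\in P$ of the concave function $\Psi(z)=\sum_i\min\{\tau,d_is(z_i)\}$.

Suppose that $\Psi(x)\le4\nu$. Then $H=\{i:d_is(x_i)\ge\tau\}$ has at most $4\nu/\tau=2r/\eta$ elements. For $z\in P$ and small $t>0$, concavity of $s$ gives
\[
\Psi(x)\ge\Psi((1-t)x+tz)\ge(1-t)\Psi(x)+t\sum_{i\notin H}d_is(z_i).
\]
This proves (a).

Suppose that $\Psi(x)>4\nu$. Choose intervals $I_i\subseteq[0,1]$ centered at $x_i$ with $d_ih_i=2\min\{\tau,d_is(x_i)\}$. Take $p_i=\frac12$ and orthonormal vectors $\bw_i$. Let $R=\sum_id_ih_i=2\Psi(x)>8\nu$. For a projection $Q$ of rank at most $2r$, we have $\sum_id_ih_i\|Q\bw_i\|^2\le4r\tau=8\eta\nu\le\eta R$. So the scheme is $R$-spread. By independence, $\E|Y_i-Y_j|\ge\frac12\max\{h_i,h_j\}\ge\frac14(h_i+h_j)$. Hence $\E f(Y)-2\gamma R\ge R/4-2\gamma R\ge R/8\ge\nu$.
\end{proof}

Let $\mathcal K(P,\nu)$ be the convex set of pairs $(x,U)$ such that
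\begin{gather*}
x\in P,\qquad U\succeq xx^\top,\qquad U_{ii}=x_i,\qquad\sum_{ij\in E}a_{ij}(x_i+x_j-2U_{ij})\ge\nu,\\
\max\{0,x_i+x_j-1\}\le U_{ij}\le\min\{x_i,x_j\}\qquad\text{for all }i,j .
\end{gather*}
We write $\Sigma=U-xx^\top$ for the covariance matrix. For $M\succeq0$, the sum of the $2r$ largest eigenvalues is
\[
\|M\|_{(2r)}=\max_{Q\in\mathcal Q}\ip QM,\qquad\text{where}\quad\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q\le2r\}.
\]

\begin{lemma}\label{lem:spread}
Suppose that $w(P)\le4\nu$ and that $P$ contains $x^*\in\{0,1\}^n$ with $f(x^*)\ge\nu$. By solving $2^{O(r/\eta)}$ SDPs of polynomial size, one can find with high probability a pair $(x,U)\in\mathcal K(P,\nu)$ with $\|D^{1/2}\Sigma D^{1/2}\|_{(2r)}\le\eta\nu$.
\end{lemma}

\begin{proof}
For a center $c\in\R^n$, let
\[
M_c(x,U)=D^{1/2}\Sigma D^{1/2}+(D^{1/2}x-c)(D^{1/2}x-c)^\top .
\]
The terms quadratic in $x$ cancel, so $M_c$ is affine in $(x,U)$. Start with $c=D^{1/2}z$ for any $z\in P$. By~\eqref{eq:mid}, the error $e=D^{1/2}x^*-c$ satisfies $\|e\|^2\le\|x^*-z\|_d\le8\nu$.

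In each iteration, minimize $\|M_c\|_{(2r)}$ over $\mathcal K(P,\nu)$. If the minimum is at most $\eta\nu$, return the minimizer. This is correct because $M_c\succeq D^{1/2}\Sigma D^{1/2}$. Otherwise, the minimax theorem gives a dual solution $Q\in\mathcal Q$ with $\ip Q{M_c}\ge\eta\nu$ on all of $\mathcal K(P,\nu)$. At the point $(x^*,x^*x^{*\top})$, this says that $e^\top Qe\ge\eta\nu$.

Now sample $g\sim N(0,Q)$ and replace $c$ by $c+\lambda g$, where $\lambda=\sqrt{\eta\nu}/(40r)$. With probability at least $\Phi(-1)-\frac1{20}>\frac1{10}$, we have both $\ip ge\ge\sqrt{\eta\nu}$ and $\|g\|^2\le40r$. In that case,
\[
\|e-\lambda g\|^2\le\|e\|^2-2\lambda\sqrt{\eta\nu}+40r\lambda^2=\|e\|^2-\frac{\eta\nu}{40r}.
\]
Starting from the initial center, this cannot happen more than $320r/\eta$ times in a row. So a run of $J=\lceil320r/\eta\rceil+1$ iterations returns a solution with probability at least $10^{-J}$. We repeat the run independently.
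\end{proof}

\subsection{Rounding Algorithm and its Analysis}

We need the following inequality for threshold rounding. Its proof is in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $p,q\in(0,1)$ and $\max\{0,p+q-1\}\le u\le\min\{p,q\}$. Put $\rho=(u-pq)/\sqrt{p(1-p)q(1-q)}$. Then
\[
p+q-2\Gamma_\rho(p,q)\ge\alpha^*(p+q-2u).
\]
\end{lemma}

\begin{lemma}\label{lem:scheme}
Let $w(P)\le4\nu$, and let $(x,U)$ be as in the conclusion of Lemma~\ref{lem:spread}. In polynomial time one can construct an $80\nu$-spread scheme at $x$ with $\E f(Y)\ge\alpha^*\nu$.
\end{lemma}

\begin{proof}
Call $i$ \emph{balanced} if $s(x_i)\ge\frac1{20}$. For balanced vertices, take $I_i=[0,1]$, $p_i=x_i$, and unit vectors with $\ip{\bw_i}{\bw_j}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. For an unbalanced vertex, let $h_i=20s(x_i)$, and take $\bw_i$ orthogonal to all the other vectors. If $x_i<\frac1{20}$, set $I_i=[0,h_i]$ and $p_i=\frac1{20}$. If $x_i>\frac{19}{20}$, set $I_i=[1-h_i,1]$ and $p_i=\frac{19}{20}$.

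In every case $h_i\le20s(x_i)\le40\Sigma_{ii}$. In particular, $\sum_id_ih_i\le80\nu$. Let $Q$ be a projection of rank at most $2r$, and split $\sum_id_i\Sigma_{ii}\|Q\bw_i\|^2$ into its balanced and unbalanced parts. The balanced part is $\ip Q{\sum d_i\Sigma_{ii}\bw_i\bw_i^\top}$, where the second matrix has the same nonzero eigenvalues as a principal submatrix of $D^{1/2}\Sigma D^{1/2}$. So this part is at most $\eta\nu$. In the unbalanced part, the numbers $\|Q\bw_i\|^2$ lie in $[0,1]$ and sum to at most $2r$. They form a diagonal matrix in $\mathcal Q$, so this part is also at most $\eta\nu$. Thus $\sum_id_ih_i\|Q\bw_i\|^2\le80\eta\nu$.

It remains to show that $\E|Y_i-Y_j|\ge\alpha^*(x_i+x_j-2U_{ij})$ for each edge. If both endpoints are balanced, this is Lemma~\ref{lem:gauss}. Otherwise, by the symmetry between $0$ and $1$, we may assume that $x_i<\frac1{20}$. Then $Y_i$ is independent of $Y_j$ and is nonzero with probability at most $\frac1{20}$. Hence
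\[
\E|Y_i-Y_j|=x_i+x_j-2\,\E\min\{Y_i,Y_j\}\ge x_i+\tfrac9{10}x_j\ge\tfrac9{10}(x_i+x_j-2U_{ij}).
\]
This suffices, since $\alpha^*\le\frac89$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
We generate a list of candidates and return the one with the largest value of $f$. An arbitrary point of $P$ is on the list, which handles $f(x^*)=0$. Otherwise, $f(x^*)$ lies between the smallest positive edge weight and the total weight. By trying powers of $1+\gamma$, we may assume that $\nu\le f(x^*)\le(1+\gamma)\nu$.

Apply Lemma~\ref{lem:width}. In case (b), repeated use of Lemma~\ref{lem:repair} gives a candidate of value at least $\nu$. In case (a), try all $2^{|H|}$ ways to fix the coordinates in $H$. The choice that agrees with $x^*$ gives a slice of width at most $4\nu$ containing $x^*$. Lemmas~\ref{lem:spread}, \ref{lem:scheme} and~\ref{lem:repair} then give, with high probability, a candidate of value at least
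\[
(\alpha^*-160\gamma)\nu\ge(\alpha^*-161\gamma)f(x^*)\ge(\alpha^*-\delta)f(x^*).
\]
Every scheme we use is based at a point of $P$ and has $h_i=0$ on the fixed coordinates. So all candidates, including those from wrong guesses, satisfy the required constraints.
\end{proof}

\section{Small Violation via Discrepancy}

From now on, $A$ is the incidence matrix of $\FF$ and $P_0=\{z\in[0,1]^n:Az=b\}$. We write $x^*$ for the indicator vector of an optimal set. The next lemma is the rounding argument of Lov\'asz, Spencer and Vesztergombi~\cite{LSV}, with signs chosen to preserve a linear objective.

\begin{lemma}\label{lem:lsv}
Suppose that every subset of $V$ can be colored with discrepancy at most $\kappa$. Let $z\in[0,1]^n$ and let $\ell$ be linear. Using $O(\log n)$ such colorings, one can find $y\in\{0,1\}^n$ that agrees with $z$ on its integral coordinates, with $\ell(y)\ge\ell(z)$ and $\|A(y-z)\|_\infty\le\kappa+\frac12$.
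\end{lemma}

\begin{proof}
Let $m=\lceil\log_2(2n)\rceil$. Round each coordinate up or down to a multiple of $2^{-m}$, without decreasing $\ell$. This changes each row by at most $\frac12$. Then, for $j=m,\dots,1$, take a coloring $\chi$ of the coordinates that are odd multiples of $2^{-j}$. Add whichever of $\pm2^{-j}\chi$ does not decrease $\ell$. These steps change each row by at most $\sum_j2^{-j}\kappa\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Theorem~\ref{thm:frac} with $r=k$ gives $z\in P_0$ with $f(z)\ge(\alpha^*-\delta)\OPT$. Find a vertex $z'$ of $P_0$ that maximizes $\ell_z$. If $A$ is totally unimodular, then $z'$ is integral and $f(z')\ge\ell_z(z')\ge f(z)$, so we return it.

In general, $z'$ has at most $k$ fractional coordinates, and we try all roundings of them. By Lemma~\ref{lem:lsv}, one rounding $y$ has $f(y)\ge\ell_z(y)\ge f(z)$ and violation at most $\herdisc(\FF)+\frac12$. The violation is an integer, so it is at most $\herdisc(\FF)$. Among the roundings of value at least $f(z)$, we return one of least violation.
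\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $r=\lceil C\ln^2(1/\eta)\,\eps^{-2}\ln(2+\eps^2k)\rceil$ for a large absolute constant $C$. Then $2^{O(r/\eta)}$ is within the claimed time bound. If $r\ge n$, use exhaustive search.

Otherwise, obtain $z$ from Theorem~\ref{thm:frac} and apply Lemma~\ref{lem:lsv} to $z$ and $\ell_z$. By~\cite[Theorem~2]{LM}, after padding the set system, colorings of discrepancy $\kappa=O(\sqrt{n\ln(2+k/n)})$ can be found in randomized polynomial time. Since $\eps^{-2}\le r<n$, the violation is at most
\[
\Delta+\kappa+\tfrac12=O\Bigl(n\ln\frac1\eta\,\sqrt{\frac{\ln(2+k/r)}r}\Bigr)=O\Bigl(\frac{\eps n}{\sqrt C}\Bigr).
\]
This is at most $\eps n$ when $C$ is large.
\end{proof}

\section{Exact Feasibility via Fourier Analysis}\label{sec:exact}

In this section we assume that $\delta\le\frac18$ and prove the ratio $\alpha^*-175\delta$. Rescaling $\delta$ gives Theorem~\ref{thm:exact}.

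We use Bernstein's inequality in the following form. Consider a sum of independent variables, each within $c$ of its mean, with total variance at most $v$. It deviates from its mean by $t$ or more in a given direction with probability at most $\exp(-t^2/(2v+2ct/3))$.

\subsection{Smooth Slices}

Let $L=\lceil Ck(k+\log_2(1/\delta))\rceil$, and set
\[
B=\frac{L^2}{\sqrt\delta},\qquad\beta=\frac1{200B^2},\qquad W=\Bigl\lfloor\Bigl(\frac{BL}\beta\Bigr)^2\Bigr\rfloor+1,\qquad q=2^kW .
\]
Since $W=O(L^{14}/\delta^3)$, a large absolute constant $C$ ensures that $2^L\ge4q^k$. By the pigeonhole principle applied to subset sums, any $\xi_1,\dots,\xi_L\in\Z_q^k$ then satisfy a relation
\begin{equation}\label{eq:relation}
\sum_j\epsilon_j\xi_j=0,\qquad\text{with }\epsilon_j\in\{-1,0,1\}\text{ not all zero}.
\end{equation}

A \emph{type} $t$ is a maximal set of vertices with the same column $A_t$ of $A$. There are at most $2^k$ types. For $\xi\in\Z_q^k$, let $\theta^\xi_t\in(-\frac12,\frac12]$ be congruent to $\ip\xi{A_t}/q$ modulo $1$. Define
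\[
\theta^\xi(z)=\sum_t\theta_t^\xi\sum_{i\in t}z_i,\qquad v_t(z)=\sum_{i\in t}s(z_i),\qquad\|\xi\|_z^2=\sum_t\min\{W,v_t(z)\}\,(\theta_t^\xi)^2 .
\]
Both $|\theta_t^\xi|$ and $\|\xi\|_z$ are even and subadditive in $\xi$. The function $z\mapsto\|\xi\|_z^2$ is concave, and can be maximized over a slice by linear programming.

\begin{definition}
Let $P\subseteq P_0$ be a slice. A type is \emph{open} if not all its coordinates are fixed. An element $\xi\in\Z_q^k$ is \emph{small} if $\|\xi\|_z\le B$ for all $z\in P$. The slice is \emph{smooth} if every small $\xi$ satisfies the following two conditions:
\begin{enumerate}
\item[(S1)] $|\theta_t^\xi|\le\beta$ for every open type $t$;
\item[(S2)] $\theta^\xi(z)$ is constant on $P$.
\end{enumerate}
\end{definition}

\begin{observation}\label{obs:guess}
Suppose that $x^*\in P$ and $\sum_{i\in J}s(z_i)\le m$ for all $z\in P$. Then one can list at most $(n+1)^{4m}$ candidates for the restriction of $x^*$ to $J$.
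\end{observation}

Indeed, take any $z\in P$. By~\eqref{eq:mid}, $\sum_{i\in J}|x_i^*-z_i|\le2m$. So $x^*$ differs from the nearest-integer rounding of $z$ in at most $4m$ coordinates of $J$.

\begin{lemma}\label{lem:smooth}
Given a slice $P\subseteq P_0$ containing $x^*$, one can list in time $n^{\poly(k/\delta)}$ a family of smooth slices $P'\subseteq P$, one of which contains $x^*$. Each has at most $L$ more rows than $P$.
\end{lemma}

\begin{proof}
While the current slice is not smooth, apply the first of the following rules that is available. We branch over all guesses and discard empty slices.

\emph{Rule 1.} If a small $\xi$ violates (S1), guess and fix the values of $x^*$ on all types with $|\theta^\xi_t|>\beta/L$. At every point $z$ of the slice, the sum of $\min\{W,v_t(z)\}$ over these types is at most $(BL/\beta)^2<W$. So the sum of their $v_t(z)$ is below $W$. By Observation~\ref{obs:guess}, at most $(n+1)^{4W}$ guesses are needed.

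\emph{Rule 2.} If a small $\xi$ violates (S2), guess $\theta^\xi(x^*)$ and add the row $\theta^\xi(z)=\theta^\xi(x^*)$. The value is a multiple of $1/q$ in $[-n/2,n/2]$, so there are at most $nq+1$ guesses.

It suffices to show that each rule is used fewer than $L$ times on any branch. Suppose that one rule is used with $\xi_1,\dots,\xi_L$, in this order. Take a relation~\eqref{eq:relation}, and let $m$ be its last index with $\epsilon_m\ne0$.

For Rule~1, let $t$ be the open type on which $\xi_m$ violated (S1). This type was not fixed earlier, so $|\theta^{\xi_j}_t|\le\beta/L$ for all $j<m$. Subadditivity gives $|\theta_t^{\xi_m}|\le\beta$, a contradiction.

For Rule~2, let $t$ be any type that is open when $\xi_m$ is used. Each of $\xi_1,\dots,\xi_m$ satisfied (S1) when it was used. Therefore the integer $\sum_j\epsilon_j\theta_t^{\xi_j}$ has absolute value at most $L\beta<1$, and so it is zero. Thus $\sum_j\epsilon_j\theta^{\xi_j}(z)$ depends only on fixed coordinates. The functions $\theta^{\xi_j}$ with $j<m$ were already constant on the slice. So $\theta^{\xi_m}$ was constant as well, a contradiction.
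\end{proof}

\subsection{Rounding in a Smooth Slice}

\begin{lemma}\label{lem:fourier}
Let $P\subseteq P_0$ be a smooth slice containing $x^*$, and let $z\in P$. In time $2^{O(L)}\poly(n)$, one can compute $z^0\in P$ and sample a pair $Z,y\in\{0,1\}^n$ with the following properties.
\begin{enumerate}
\item The coordinates of $Z$ are independent, with mean $z'=(1-\delta)z+\delta z^0$.
\item With probability at least $e^{-L}$, both $Ay=b$ and $f(y)\ge(1-4\delta)f(Z)$ hold.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The point $z^0$.} We choose $z^1,z^2,\ldots\in P$ greedily. Suppose that $z^1,\dots,z^{j-1}$ are chosen, and that some $\xi_j$ which is not small has $\|\xi_j\|_{z^i}\le B/L$ for all $i<j$. Then choose $z^j$ with $\|\xi_j\|_{z^j}>B$. This happens fewer than $L$ times. Otherwise, the \emph{first} index $j$ with $\epsilon_j\neq0$ in a relation~\eqref{eq:relation} would give
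\[
B<\|\xi_j\|_{z^j}\le\sum_{l>j}\|\xi_l\|_{z^j}\le B .
\]
Let $z^0$ be the average of the chosen points, or any point of $P$ if there are none. By concavity,
\begin{equation}\label{eq:large}
\|\xi\|_{z'}^2\ge\frac\delta L\cdot\frac{B^2}{L^2}=L\qquad\text{for every $\xi$ that is not small.}
\end{equation}

\emph{The sampler.} Sample $Z$. Write $v_t=v_t(z')$, $m_t=\sum_{i\in t}z'_i$ and $Z(t)=\sum_{i\in t}Z_i$. Call a type \emph{big} if $v_t>W$. If $t$ is not big, let $N_t=Z(t)$. If $t$ is big, sample independently
\[
N_t=\lfloor m_t\rfloor-W+\mathrm{Binomial}(2W,\tfrac12)+\mathrm{Bernoulli}(m_t-\lfloor m_t\rfloor).
\]
Obtain $y$ from $Z$ as follows. In each big type, flip a uniformly random set of $|N_t-Z(t)|$ ones, or of that many zeros, so that the type has exactly $N_t$ ones. If this is impossible, put $y=Z$.

The variables $N_t$ are independent, and $N_t$ has mean $m_t$ and variance at most $W$. Each is an integer plus a sum of independent Bernoulli variables. The parameters $p$ of these variables satisfy
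\begin{equation}\label{eq:params}
\min\{W,v_t\}\le\sum s(p)\le2\min\{W,v_t\}.
\end{equation}

\emph{The constraints modulo $q$.} Write $\mathrm e(u)=\exp(2\pi\mathrm iu)$. Since $b=Ax^*$, Fourier inversion gives
\begin{equation}\label{eq:inversion}
\Pr\Bigl[\sum_tN_tA_t\equiv b\pmod q\Bigr]=q^{-k}\sum_{\xi\in\Z_q^k}\E\,\mathrm e\Bigl(\sum_t\theta_t^\xi N_t-\theta^\xi(x^*)\Bigr).
\end{equation}
For a Bernoulli variable $\omega$ with parameter $p$, and $|\theta|\le\frac12$, we have
\[
|\E\,\mathrm e(\theta\omega)|^2=1-4p(1-p)\sin^2(\pi\theta)\le1-8s(p)\theta^2 .
\]
If $\xi$ is not small, \eqref{eq:large} and~\eqref{eq:params} therefore bound the modulus of its term by $e^{-4L}$.

Suppose that $\xi$ is small. By (S2), $\theta^\xi(x^*)=\theta^\xi(z')$. So the term of $\xi$ is a product of centered factors $\E\,\mathrm e(\theta(\omega-p))$. Factors from types that are not open equal $1$. For the others, (S1) gives $|\theta|\le\beta$. Such a factor has real part at least $\cos1>\frac12$. Since $|\sin u-u|\le|u|^3/6$, its imaginary part has absolute value at most $|2\pi\theta|^3s(p)/6$. Its argument is thus at most $83\beta\theta^2s(p)$ in absolute value. By~\eqref{eq:params}, these bounds sum to at most $166\beta B^2<\pi/2$. So the term of $\xi$ has positive real part.

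The term of $\xi=0$ equals $1$. It follows that the probability in~\eqref{eq:inversion} is at least $q^{-k}-e^{-4L}$.

\emph{From congruence to equality.} Each coordinate of $\sum_tN_tA_t-b$ has mean $0$ and variance at most $2^kW=q$. By Bernstein's inequality, some coordinate has absolute value at least $q$ with probability at most $2ke^{-3q/8}\le e^{-4L}$.

For a big type, both $N_t$ and $Z(t)$ have variance at most $v_t$. The probability that, for some big type, either of them differs from $m_t$ by more than $\delta v_t/4$ is at most $4\cdot2^ke^{-\delta^2W/40}\le e^{-4L}$. Hence, with probability at least $q^{-k}-3e^{-4L}\ge q^{-k}/2$, we have $\sum_tN_tA_t=b$ and none of these deviations occurs.

Fix such an outcome. We have $m_t\ge v_t$ and $|t|-m_t\ge v_t$, so $Z$ has at least $v_t/2$ ones and $v_t/2$ zeros in each big type. We flip at most $\delta v_t/2$ of them. Thus $Ay=b$, and every vertex is flipped with probability at most $\delta$. The expected weight of the cut edges of $Z$ that meet a flipped vertex is at most $2\delta f(Z)$. By Markov's inequality, $f(y)\ge(1-4\delta)f(Z)$ with conditional probability at least $\frac12$. Finally, $q^{-k}/4\ge2^{-L}\ge e^{-L}$.
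\end{proof}

Case (b) of Lemma~\ref{lem:width} yields only a fractional solution, so here we need a different bound on the width. Lemma~\ref{lem:fourier} supplies one.

\begin{lemma}\label{lem:light}
Let $\nu>0$ satisfy $\OPT\le2\nu$, and put $\tau=\delta^2\nu/L$. If $P\subseteq P_0$ is smooth and contains $x^*$, then
\[
\psi(z):=\sum_i\min\{\tau,d_i\}\,s(z_i)\le75\nu\qquad\text{for all }z\in P .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:fourier} to $z$. A feasible $y$ has $f(y)\le2\nu$, and $1-4\delta\ge\frac12$. Hence $\Pr[f(Z)\le4\nu]\ge e^{-L}$.

Let $(J,V\setminus J)$ be an unconstrained maximum cut of $G$. Every vertex sends at least half of its degree across this cut. We may assume that $J$ contributes at least half of $\psi(z')$. Condition on the coordinates of $Z$ outside $J$. For each $i\in J$, one value of $Z_i$ cuts edges of weight at least $d_i/4$ between $i$ and $V\setminus J$. That value is taken with probability at least $s(z'_i)$, independently over $i$. Using $1-e^{-u}\ge\frac12\min\{1,u\}$, we get
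\[
\E\,e^{-4f(Z)/\tau}\le\prod_{i\in J}\bigl(1-s(z'_i)(1-e^{-d_i/\tau})\bigr)\le e^{-\psi(z')/(4\tau)} .
\]
The left side is at least $e^{-L-16\nu/\tau}$. So $\psi(z')\le64\nu+4L\tau\le65\nu$. By concavity, $\psi(z)\le\psi(z')/(1-\delta)\le75\nu$.
\end{proof}

\subsection{Analysis of the Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Dynamic programming over partial sums of columns finds a feasible set in time $n^{O(k)}$. This handles $\OPT=0$. Otherwise, guess $\nu$ with $\nu\le\OPT\le2\nu$, and let $\tau=\delta^2\nu/L$. The algorithm runs the following steps for all guesses and returns the best feasible set it sees.
\begin{enumerate}
\item Apply Lemma~\ref{lem:smooth} to $P_0$.
\item Guess and fix $x^*$ on the vertices with $d_i>\tau$.
\item Apply Lemma~\ref{lem:smooth} again, and call the resulting slice $P$.
\item Apply Theorem~\ref{thm:frac} to $P$ with $r=k+2L$, obtaining $z$.
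\item Run the sampler of Lemma~\ref{lem:fourier} on $z$ a total of $ne^{L}$ times.
\end{enumerate}
Consider the branch on which all guesses agree with $x^*$. By Lemma~\ref{lem:light}, Observation~\ref{obs:guess} applies in Step~2 with $m=75L/\delta^2$. We use lists of this size on every branch, so the total time is $n^{\poly(k/\delta)}$.

After Step~2, every vertex that is not fixed has $d_i\le\tau$. So Lemma~\ref{lem:light} gives $w(P)\le75\nu$. The slice $P$ has at most $r$ rows. Hence $z\in P$, and with high probability $f(z)\ge(\alpha^*-\delta)\OPT$. By~\eqref{eq:mid}, $f(z')\ge f(z)-150\delta\nu$.

The variable $\ell_{z'}(Z)$ is at most $f(Z)$ and has mean $f(z')$. Its summands are independent and within $\tau$ of their means. Its variance is at most $\sum_id_i^2s(z_i')\le75\tau\nu$. Bernstein's inequality gives
\[
\Pr\bigl[f(Z)<f(z')-20\delta\nu\bigr]\le\exp\Bigl(-\frac{400\delta^2\nu^2}{152\tau\nu}\Bigr)\le e^{-2L}.
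\]
So each sample, with probability at least $e^{-L}-e^{-2L}\ge e^{-L}/2$, is feasible and satisfies
\[
f(y)\ge(1-4\delta)\bigl(f(z)-170\delta\nu\bigr)\ge(\alpha^*-175\delta)\OPT.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first note that the hardness of~\cite{AS} tolerates a small violation. Their constraint is $|S|=qn$ for a constant $q\le\frac12$. A set of violation $\eps n$ can be made feasible by moving random vertices out of the side that is too large. In expectation, this loses at most an $\eps/q$ fraction of the cut. So for every $\delta>0$ there is $\eps>0$ for which ratio $\alpha^*+\delta$ with violation $\eps n$ is Unique Games-hard under randomized reductions.

Randomized Gap-ETH~\cite{Dinur,MR} asserts that there is $c_0>0$ with the following property. No randomized algorithm running in time $O(2^{c_0N})$ can distinguish satisfiable 3CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment falsifies a $c_0$ fraction of the clauses. We call the latter \emph{no-instances}. By the linear-size reduction of~\cite{PY}, we may assume that each variable occurs at least once and $O(1)$ times. In this section, constants may depend on $\alpha$.

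\subsection{A Sparse System of Equations}

Let $\gamma_0=(\alpha-\frac34)/2$. A \emph{test} is a walk through $t_0$ clauses in a constant-degree expander on the clauses. An assignment \emph{passes} the test if it satisfies all $t_0$ clauses. By the expander walk bound~\cite{AKS}, there is a constant $t_0$ such that in a no-instance every assignment passes at most a $\gamma_0$ fraction of the tests. There are $\Theta(N)$ tests, and each variable occurs in $O(1)$ of them.

For each test $e$, identify the passing assignments of its variables with a subset $\Omega_e$ of $\Omega=\{0,1\}^{3t_0}$. We may assume that $\Omega_e\neq\emptyset$, since otherwise the formula is visibly unsatisfiable. Introduce unknowns $z_v$ for each variable $v$, $\mu_{e,\omega}$ for $\omega\in\Omega_e$, and $q_{e,T}$ for $T\subseteq\Omega$. Write $\mu_e(T)=\sum_{\omega\in T\cap\Omega_e}\mu_{e,\omega}$ and $\bar T=\Omega\setminus T$. The equations of $e$ are
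\[
\mu_e(\Omega)=1,\qquad q_{e,T}+\mu_e(\bar T)=1,\qquad z_v+\mu_e(\{\omega\in\Omega_e:\omega(v)=0\})=1,
\]
for all $T\subseteq\Omega$ and all variables $v$ of $e$. There are $n_0=\Theta(N)$ unknowns. Each equation has $O(1)$ unknowns, and each unknown is in $O(1)$ equations. So the equations can be split into $K=O(1)$ \emph{classes} of size at most $N$, such that equations in the same class share no unknown.

Given $n\ge n_0$, represent each unknown by a block of $\lfloor n/n_0\rfloor$ vertices, and leave the remaining vertices isolated. Join the blocks of $q_{e,T}$ and $q_{e,\bar T}$ by a complete bipartite graph, for all $e$ and $T$. A set $S$ gives each unknown a value in $[0,1]$, namely the density of $S$ in its block. The \emph{residual} of an equation is its left side minus $1$. Let $\rho_e$ be the sum of the absolute residuals of the equations of $e$.

\begin{lemma}\label{lem:gadget}
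If the formula is satisfiable, some set cuts every edge and has all residuals zero. In a no-instance, a set that cuts an $\alpha$ fraction of the edges has $\sum_e\rho_e=\Omega(N)$. If in addition $n=n_0$, then every set in a no-instance has $\Omega(N)$ nonzero residuals.
\end{lemma}

\begin{proof}
Given a satisfying assignment $z$, let $\mu_e$ be the point mass on its restriction to $e$, and let $q_{e,T}=\mu_e(T)$. This proves the first claim.

Now take any set in a no-instance, and round each $z_v$ to a nearest integer. Let $e$ be a test that the rounded assignment fails. Every $\omega\in\Omega_e$ disagrees with this assignment at some variable $v$. The equation of $v$ and the equation $\mu_e(\Omega)=1$ then give $\mu_{e,\omega}\le\frac12+\rho_e$. If $n=n_0$, all unknowns are $0$ or $1$, so this forces $\rho_e>0$. This proves the last claim.

The fraction of edges cut between the blocks of $q_{e,T}$ and $q_{e,\bar T}$ is
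\[
q_{e,T}(1-q_{e,\bar T})+q_{e,\bar T}(1-q_{e,T})\le(\mu_e(T)+\rho_e)^2+(\mu_e(\bar T)+\rho_e)^2 .
\]
For a failed test with $\rho_e\le1$, the average of the right side over $T$ is
\[
\tfrac12\mu_e(\Omega)^2+\tfrac12\sum_\omega\mu_{e,\omega}^2+2\rho_e\mu_e(\Omega)+2\rho_e^2\le\tfrac34+9\rho_e .
\]
If $\rho_e>1$, the fraction cut is trivially at most $\frac34+9\rho_e$. All tests have the same number of edges, so the overall fraction cut is at most $\frac34+\gamma_0+9\,\E_e\rho_e$. If this is at least $\alpha$, then $\E_e\rho_e\ge\gamma_0/9$.
\end{proof}

\subsection{Compressing the Equations}

A set $J$ of equations from one class defines a side constraint: $S$ must contain exactly $|J|\lfloor n/n_0\rfloor$ vertices from the union of the blocks that occur in $J$. If $y$ is the residual vector of the class, this constraint is violated by $\lfloor n/n_0\rfloor\,|y(J)|$, where $y(J)=\sum_{i\in J}y_i$.

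\begin{lemma}\label{lem:compress}
For $1\le h\le N$, one can sample a family $\mathcal J$ of $O(h2^{N/h})$ subsets of $[N]$ such that, with any prescribed constant probability below $1$,
\[
\max_{J\in\mathcal J}|y(J)|\ge\frac{\|y\|_1}{4\sqrt h}\qquad\text{for all }y\in\R^N .
\]
\end{lemma}

\begin{proof}
Sample $\sigma_1,\dots,\sigma_M\in\{\pm1\}^h$ uniformly. Khintchine's inequality gives $\E|\ip{\sigma_1}u|\ge\|u\|_2/\sqrt2$. By the symmetrization and contraction inequalities~\cite{LT},
\[
\E\sup_{\|u\|_2\le1}\Bigl(\E|\ip{\sigma_1}u|-\frac1M\sum_j|\ip{\sigma_j}u|\Bigr)\le2\,\E\Bigl\|\frac1M\sum_j\sigma_j\Bigr\|_2\le2\sqrt{h/M}.
\]
The supremum is nonnegative, so Markov's inequality applies. For a suitable $M=O(h)$, we get $\frac1M\sum_j|\ip{\sigma_j}u|\ge\frac12\|u\|_2$ for all $u$, with the prescribed probability.

Pad $y$ with zeros and split it into $g=\lceil N/h\rceil$ pieces $y^1,\dots,y^g\in\R^h$. By averaging, some $j$ satisfies
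\[
\sum_l|\ip{\sigma_j}{y^l}|\ge\frac12\sum_l\|y^l\|_2\ge\frac{\|y\|_1}{2\sqrt h}.
\]
Let $\mathcal J$ consist of the sets of positive coordinates, within $[N]$, of all $M2^g$ vectors $(\pm\sigma_j,\dots,\pm\sigma_j)$. This family is closed under complements. The left side above equals $y(J)-y([N]\setminus J)$ for some $J\in\mathcal J$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i) and (ii), impose the constraints of Lemma~\ref{lem:compress} on every class. This gives $k=O(h2^{N/h})$ constraints. A satisfiable formula yields a feasible set that cuts all edges. Any set of violation at most $c_1n/\sqrt h$ has $\sum_e\rho_e\le8c_1Kn_0$. By Lemma~\ref{lem:gadget}, there is a constant $c_1>0$ for which such a set cuts less than an $\alpha$ fraction of the edges in a no-instance. So an $\alpha$-approximation algorithm with violation $c_1n/\sqrt h$ decides the gap problem: we run it with a time limit and check its output.

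For (i), take $h=\lfloor(c_1/\eps)^2\rfloor$ and $n=n_0$. The reduction and the algorithm together take time $2^{O(cN/c_1^2)}\poly(N)$. For (ii), take $h=N$, so that $k=\Theta(N)$, and let $n=k^t$. The total time is $2^{O(cN)}\poly(N)$. In both cases a small $c$ contradicts Gap-ETH.

For (iii), take $n=n_0$. In each class, impose the constraints of $\lceil\lambda N\rceil$ uniformly random subsets $J$. Here $\lambda>0$ is a constant small enough that $Ck\le c_0N/2$ for large $N$. Fix a set $S$ in a no-instance. By Lemma~\ref{lem:gadget}, some class has $\Omega(N)$ nonzero residuals, and these are integers. The Erd\H{o}s--Littlewood--Offord theorem~\cite{Erdos} says that a random subset sum of $m$ nonzero reals takes any given value with probability $O(1/\sqrt m)$. So, for large $N$, each constraint of this class is met to within $c'\sqrt k$ with probability $O(c')$. For small $c'$, all of them are met with probability at most $4^{-n}$. By a union bound over $S$, with high probability no set has violation at most $c'\sqrt k$. A satisfiable formula yields a set of violation $0$. So the algorithm would decide the gap problem in time $2^{c_0N/2}\poly(N)$.
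\end{proof}

\appendix
\section{Omitted Proofs from Section~\ref{sec:frac}}\label{app:gauss}

Write $\sigma_p=\sqrt{p(1-p)}$. In this appendix, $s$ and $t$ denote Gaussian thresholds. We begin with a one-dimensional estimate.

\begin{lemma}\label{lem:mills}
Let $s>t$, $p=\Phi(s)$ and $q=\Phi(t)$. Then
\[
\frac{p-q}{\sigma_p\sigma_q}\le\frac{s-t}{\sqrt{\phi(s)\phi(t)}} .
\]
\end{lemma}

\begin{proof}
Let $\lambda(x)=\phi(x)/(1-\Phi(x))$. A standard Gaussian conditioned to exceed $x$ has variance $1+x\lambda(x)-\lambda(x)^2\ge0$. This gives the classical bound $\lambda(x)\le(x+\sqrt{x^2+4})/2$. Hence
\[
\frac{\phi(s)}{\sigma_p^2}=\lambda(s)+\lambda(-s)\le\sqrt{s^2+4},
\]
and likewise for $t$. With $M=\max\{|s|,|t|\}$, it suffices to show that $\frac{p-q}{s-t}\le1/\sqrt{M^2+4}$. The left side is the average of $\phi$ over $[t,s]$.

If $M\le\frac32$, this follows from $\phi\le1/\sqrt{2\pi}$ and $M^2+4\le6.25<2\pi$. Suppose that $M>\frac32$. By reflection we may assume that $s=M$. Since $\phi$ decreases on $[0,M]$, we may also assume that $t\le0$. Using $\phi\le\frac25$, we get
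\[
\frac{p-q}{s-t}\le\frac{\min\{1,\frac12+\frac25|t|\}}{M+|t|}\le\frac1{M+5/4}\le\frac1{\sqrt{M^2+4}} .
\]
The middle inequality holds because the fraction is largest at $|t|=\frac54$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
If $\rho\ge0$, the Hermite expansion and Cauchy--Schwarz give $\Gamma_\rho(p,q)-pq\le\rho\sigma_p\sigma_q$. Thus $\Gamma_\rho(p,q)\le u$, and the claim follows.

Let $\rho<0$. By continuity we may assume that $u>\max\{0,p+q-1\}$. If $p=q\le\frac12$, the claim is the definition~\eqref{eq:alpha}. If $p=q>\frac12$, replace $(p,u)$ by $(1-p,1-2p+u)$, which changes neither $\rho$ nor the two sides of the inequality.

In general, write $p=m+y$ and $q=m-y$, with $y\ge0$. Decrease $y$ to $0$ while keeping $m$ and $u$ fixed. The right side of the claim does not change. The product $pq$ increases, so $\rho$ stays negative. The four probabilities $u$, $p-u$, $q-u$ and $1-p-q+u$ stay positive, so $\rho>-1$. It therefore suffices to show that $\Gamma=\Gamma_\rho(p,q)$ is a nonincreasing function of $y$.

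Let $s=\Phi^{-1}(p)$ and $t=\Phi^{-1}(q)$, and put
\[
a=\frac{s-\rho t}{\sqrt{1-\rho^2}},\qquad b=\frac{t-\rho s}{\sqrt{1-\rho^2}},\qquad
\varphi=\frac{\phi(t)\phi(a)}{\sqrt{1-\rho^2}}=\frac{\phi(s)\phi(b)}{\sqrt{1-\rho^2}} .
\]
Here $\varphi$ is the bivariate normal density at $(s,t)$. The partial derivatives of $\Gamma$ in $p$, $q$ and $\rho$ are $\Phi(b)$, $\Phi(a)$ and $\varphi$, respectively. Hence
\[
\frac{d\Gamma}{dy}=-\bigl(\Phi(a)-\Phi(b)\bigr)+\varphi\,\frac{d\rho}{dy}.
\]
We have $a-b=(1+\rho)(s-t)/\sqrt{1-\rho^2}\ge0$. By Jensen's inequality and the log-concavity of $\phi$,
\[
\Phi(a)-\Phi(b)\ge(a-b)\sqrt{\phi(a)\phi(b)}=\varphi\,(1+\rho)\,\frac{s-t}{\sqrt{\phi(s)\phi(t)}} .
\]
On the other hand, $\rho=(u-m^2+y^2)/\sqrt{(m^2-y^2)((1-m)^2-y^2)}$. Differentiating, and using $\rho<0$ with the AM--GM inequality,
\[
\frac{d\rho}{dy}=\frac{2y}{\sigma_p\sigma_q}+\rho y\Bigl(\frac1{pq}+\frac1{(1-p)(1-q)}\Bigr)\le(1+\rho)\,\frac{p-q}{\sigma_p\sigma_q}.
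\]
Lemma~\ref{lem:mills} now gives $d\Gamma/dy\le0$.
\end{proof}

\end{document}
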